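\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}

\title{Boosted Density Estimation, One Moment at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boosted density estimation is analysed under a weak learning assumption and tested on Gaussian mixtures, but the edge that a weak learner actually has on such a mixture has not been computed. We compute it for halfspaces. On a mixture of spherical Gaussians in growing dimension $d$, at bounded divergence from the initial density, the algorithm of Cranko and Nock reaches Kullback--Leibler error $\varepsilon$ in $\Theta(d^n)$ rounds. The integer $n$ is the number of powers of the squared radius that an exponential family needs in order to reach that error. No product of ridge functions with subexponentially bounded logarithm improves the exponent. A single Gaussian takes $O(d)$ rounds, whereas capturing $k$ well separated concentric Gaussians takes $\Theta(d^{2k})$. For the hardest balanced mixture of two concentric Gaussians the exponent is asymptotic to $\frac{4}{27\pi^2}\log^3(1/\varepsilon)$.
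\end{abstract}

\section{Introduction}

A classifier that tells data from the samples of a model can be used to correct that model. \citet{cn} iterate this idea. At each round they multiply the current density by the exponential of a classifier, so that the fit is an exponential family with learned sufficient statistics. If every classifier has edge at least $\gamma$ on both distributions, their \emph{weak learning assumption} (WLA), then $O(\kl(P,Q_0)/\gamma^2)$ rounds suffice. Their experiments fit mixtures of spherical Gaussians in up to six dimensions, and suggest that deeper classifiers help much more than wider ones.

The theory does not say what $\gamma$ is for these targets. We therefore ask: \emph{how many rounds does it take to boost simple classifiers into a Gaussian mixture?} One might expect a low-degree polynomial in the dimension, since each component has a quadratic log-density and a mixture model needs only one term per component.

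We show that this expectation is correct precisely when the components have the same variance. Otherwise the error descends an infinite staircase. The powers of the squared radius become available to the model one at a time, the $n$th after order $d^n$ rounds, and between these times the error stalls.

We fix the algorithm and the targets in \S\ref{sec:prelim}; in \S\ref{sec:main} we determine the number of rounds and the edge up to constant factors, and show that neither other boosters nor wider classifiers improve the exponent; in \S\ref{sec:conc} we evaluate the exponent for concentric mixtures; and \S\ref{sec:end} concludes. The supplementary material has two parts: \S\ref{sec:epi} compares our results with the closest ones and states their limits; \S\ref{sec:proofs} contains the proofs.

\subsection{Related work}

Multiplicative corrections along one-dimensional projections go back to \citet{fss}, and multiplicative boosting with discriminators was studied by \citet{ge}. The main alternative is to grow a mixture \citep{lb,adagan}. Later analyses inherit the WLA \citep{shn}, assume progress along the training trajectory \citep{lg}, or give statistical rates in fixed dimension \citep{gbht}. We know of none that determines the dependence on dimension for a concrete weak learner.

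Our methods owe most to work on depth separation. Radial functions can be hard for networks with one hidden layer \citep{es}, although Lipschitz ones need only polynomial width at each fixed accuracy \citep{ses}. \citet{dan} reduces lower bounds to univariate polynomial approximation. His method has been extended to functions of quadratic features \citep{ndl} and to the Gaussian measure \citep{bgo}. \citet{jns} prove a lower bound for shallow approximation of Gaussian mixture densities, and \citet{de} separates discriminators of different depths. Staircases with steps at integer powers of $d$ are known for random features and kernel regression \citep{gmmm}.

\section{Preliminaries}\label{sec:prelim}

The initial distribution $Q_0$ is a standard Gaussian, and $\varphi$ denotes the standard Gaussian density in any dimension. If $\E_{Q_0}e^h<\infty$, we write $Q[h]$ for the probability measure proportional to $e^hQ_0$. Let
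\[
\rho(s):=s+e^{-s}-1 .
\]
This function is convex and nonnegative, vanishes only at $0$, and satisfies $|s|\le\rho(s)+1$. If $r=\mathrm dP/\mathrm dQ_0>0$, then
\begin{equation}\label{eq:rho}
\kl(P,Q[h])\le \E_P\,\rho(\log r-h)=\kl(P,Q_0)-\E_Ph+\E_{Q_0}e^h-1,
\end{equation}
with equality when $h$ is \emph{normalised}, that is, $\E_{Q_0}e^h=1$.

A \emph{ridge function} has the form $x\mapsto\psi(\langle\theta,x\rangle)$. We say that $h$ has \emph{variation at most $A$} if $h=\mathrm{const}+\int\one_H\dd\pi(H)$ for a signed measure $\pi$ on halfspaces with total variation at most $A$.

\paragraph{The algorithm.} We run AdaBoDE, the algorithm of \citet{cn}, with confidence bound $1$ and the following weak learner. At round $t$ it finds a halfspace $H_t$ maximising $P(H)-Q_{t-1}(H)$,\footnote{The maximum is attained because both measures have densities.} and returns
\[
c_t:=\one_{H_t}-\tfrac12\bigl(P(H_t)+Q_{t-1}(H_t)\bigr).
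\]
The two edges in the WLA then coincide: $\mu_t:=\E_Pc_t=\E_{Q_{t-1}}[-c_t]\in[0,\frac12]$. The update is
\begin{equation}\label{eq:alg}
Q_t\propto e^{\alpha_tc_t}Q_{t-1},\qquad \alpha_t:=\frac12\log\frac{1+\mu_t}{1-\mu_t}.
\end{equation}
Since $\alpha_t<1$, the clamp in AdaBoDE is never active.

\paragraph{The targets.} After a rotation, the means of a $k$-component mixture lie in the first $k$ coordinates. So write $x=(z,x')\in\R^k\times\R^d$. Fix weights $w_i>0$ summing to one, means $m_i\in\R^k$ and numbers $a_i\in\R$. For large $d$ let
\begin{equation}\label{eq:target}
P_d:=\sum_{i=1}^k w_i\,N\bigl((m_i,0),\sigma_i^2I\bigr),\qquad \sigma_i^{-2}:=1-a_i\sqrt{2/d}.
\end{equation}
This is the scale on which variances can differ while $\kl(P_d,Q_0)$ stays bounded. Any growth in the number of rounds is therefore due to the weak learner, and not to a poor start.

The ratio $r_d:=\mathrm dP_d/\mathrm dQ_0$ depends only on $z$ and the standardised squared radius
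\[
Y:=(|x'|^2-d)/\sqrt{2d}.
\]
As $d\to\infty$, the law of $(z,Y)$ tends to $Q_\infty:=N(0,I_{k+1})$ under $Q_0$, and to $P_\infty:=\sum_iw_iN((m_i,a_i),I_{k+1})$ under $P_d$. With $Q_\infty[g]\propto e^gQ_\infty$, define the \emph{plateaus}
\begin{equation}\label{eq:En}
E_n:=\inf\Bigl\{\kl(P_\infty,Q_\infty[g]):\ g(z,y)=\sum_{j=0}^nf_j(z)y^j,\ f_j\text{ measurable}\Bigr\},
\end{equation}
and put $E_{-1}:=\kl(P_\infty,Q_\infty)$. Thus $E_n$ is the error of the best model whose sufficient statistics, given $z$, are the first $n$ powers of $y$.

\begin{proposition}\label{prop:plateau}
We have $E_n\downarrow0$, and $E_{2j+1}=E_{2j}$ for $j\ge1$. If all the $a_i$ are equal then $E_1=0$, and if they all vanish then $E_0=0$. If they are not all equal then $E_n>0$ for every $n$.
\end{proposition}

\section{Boosting a Gaussian mixture}\label{sec:main}

\subsection{The number of rounds}

Let $T_d(\varepsilon)$ be the first $T$ with $\kl(P_d,Q_T)\le\varepsilon$. Implied constants may depend on $\varepsilon$ and on the parameters $(w_i,m_i,a_i)$, but not on $d$.

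\begin{theorem}\label{thm:main}
Let $n\ge0$ and $E_n<\varepsilon<E_{n-1}$. Then, as $d\to\infty$,
\[
T_d(\varepsilon)=\Theta(d^{\,n})\qquad\text{and}\qquad\min_{t\le T_d(\varepsilon)}\mu_t=\Theta(d^{-n/2}).
\]
\end{theorem}

The theorem makes no weak learning assumption. It proves that the WLA holds until the error reaches $\varepsilon$, identifies the best $\gamma$, and shows that the bound $O(1/\gamma^2)$ is attained.

Together with Proposition~\ref{prop:plateau} it gives a dichotomy. If the components share a variance, as in the experiments of \citet{cn}, then $O(d)$ rounds suffice for every $\varepsilon$, and $O(1)$ suffice if $Q_0$ has that variance too. If two variances differ, the exponent is unbounded as $\varepsilon\to0$, so no polynomial in $d$ and $1/\varepsilon$ bounds the number of rounds. Only the exponents $0,1,2,4,6,8,\dots$ can occur.

\subsection{Other boosters and wider classifiers}

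The steps in \eqref{eq:alg} are cautious, halfspaces are crude, and earlier classifiers are never refitted. None of this affects the exponent.

\begin{theorem}\label{thm:opt}
Let $n\ge1$ and $\kappa<n$. For each $d$, let $h_d$ be a sum of at most $d^\kappa$ ridge functions in $L^2(P_d)$, with $\E_{Q_0}e^{h_d}<\infty$ and $\E_{P_d}h_d^2\le\exp(d^{o(1)})$. Then
\[
\liminf_{d\to\infty}\kl(P_d,Q[h_d])\ge E_{n-1}.
\]
\end{theorem}

Only the size of the sum is restricted. The individual terms may have any profile and any norm. The theorem therefore covers every multiplicative booster whose classifiers are networks with one hidden layer, with any training loss, provided that confidences and step sizes are polynomially bounded. In that case $d^\kappa$ counts all hidden units over all rounds.

\begin{remark}
One more layer removes the dependence on $d$. Suppose the weak learner uses halfspaces in the variables $(z,|x'|^2)$, which amounts to placing squaring units below the threshold. Choose $g\in C_c^\infty(\R^{k+1})$ with $\kl(P_\infty,Q_\infty[g])<\varepsilon$. Lemmas~\ref{lem:greedy} and~\ref{lem:radon}, applied in the variables $(z,Y)$ to $g$, give $T_d(\varepsilon)=O(1)$.
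\end{remark}

\section{Concentric mixtures}\label{sec:conc}

We now take all $m_i=0$, so that \eqref{eq:En} becomes a problem on the real line. The components are then concentric shells.

\subsection{Capturing the components}

Large exponents occur even when the error tolerated is large.

\begin{theorem}\label{thm:shells}
Let $k\ge2$ and $a_i=ab_i$, with the $b_i$ fixed and distinct. As $a\to\infty$, we have $E_{2k-1}\to\infty$ and $E_{2k}=O(1)$. Hence there is $K$ such that, for every $\varepsilon>K$ and every sufficiently large $a$,
\[
T_d(\varepsilon)=\Theta(d^{\,2k}).
\]
\end{theorem}

Each component alone is boosted in $O(d)$ rounds. A mixture of $k$ boosted densities thus achieves with $O(d)$ halfspaces what a single boosted density achieves with order $d^{2k}$.

\subsection{Two components}

Let $k=2$, $w_1=w_2=\frac12$ and $a_1=-a_2=a\ge1$, and write $E_n(a)$ for the plateaus.

\begin{theorem}\label{thm:two}
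As $n\to\infty$, uniformly in $1\le a\le n^{1/5}$,
\begin{equation}\label{eq:two}
\log\frac1{E_n(a)}\sim\frac{a^2}{2}+\frac{\pi\sqrt{2n}}{a}.
\end{equation}
Moreover $-\log\sup_{a\ge1}E_n(a)\sim\frac32(2\pi^2n)^{1/3}$.
\end{theorem}

The first term in \eqref{eq:two} reflects how little mass lies between the shells. The second reflects how sharply the log-density turns there. By inversion, the exponent $n_a(\varepsilon):=\min\{n:E_n(a)<\varepsilon\}$ of Theorems~\ref{thm:main} and~\ref{thm:opt} satisfies, as $\varepsilon\to0$,
\[
n_a(\varepsilon)\sim\frac{a^2}{2\pi^2}\log^2\frac1\varepsilon\quad\text{for fixed }a,
\qquad
\sup_{a\ge1}n_a(\varepsilon)\sim\frac{4}{27\pi^2}\log^3\frac1\varepsilon .
\]

\section{Conclusion}\label{sec:end}

For halfspaces and spherical Gaussian mixtures, the weak learning assumption can be replaced by a calculation. The edge and the number of rounds are governed by a low-dimensional approximation problem, and AdaBoDE attains the best exponent available to products of shallow classifiers. That exponent is unbounded even for two Gaussians. The cost can be avoided by changing the model, through either a mixture or a second layer.

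\newpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Epilogue}\label{sec:epi}

The closest earlier results differ from ours in the \emph{function} approximated, in the \emph{loss}, and in their \emph{precision}.

As to the function, \citet{jns} approximate a Gaussian mixture density by a shallow network. A boosted density approximates the logarithm, which makes a single Gaussian easy. The hardness found here is created by mixing.

As to the loss, the lower bounds of \citet{es}, \citet{dan} and their successors concern squared error, and they do not transfer. By \eqref{eq:rho}, the KL divergence charges only linearly for underestimating a log-density, so a good model may have a very large squared error. Upper bounds do not transfer either, because overestimation is charged exponentially. This asymmetry is why the odd steps beyond the first are missing from the staircase. It also separates Theorem~\ref{thm:two} from the theory of polynomial exponential families on a compact interval \citep{bs}, where bounded log-densities make the two losses comparable.

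As to precision, a depth separation shows that some width is necessary. Theorems~\ref{thm:main} and~\ref{thm:opt} locate the exponent at every accuracy off the plateaus, for every mixture \eqref{eq:target}, and attain it with a specified algorithm. Unlike the staircase of \citet{gmmm}, ours persists when all directions are chosen with full knowledge of the target.

Our results have limits. They use exact expectations and an exact best halfspace, so they count rounds and not samples or running time. The dimension tends to infinity first, with $k$ and $\varepsilon$ fixed. We do not determine the order of $T_d(\varepsilon)$ when $\varepsilon$ equals a plateau, and we do not know whether the size condition in Theorem~\ref{thm:opt} can be dropped.

\section{Proofs of formal results}\label{sec:proofs}

The letters $C,c$ denote positive constants that may change from line to line. The law $N(0,\sigma_i^2I_d)$ has density $e^{a_iY}/M_d(a_i)$ with respect to $N(0,I_d)$, where
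\[
M_d(a)=e^{-a\sqrt{d/2}}\bigl(1-a\sqrt{2/d}\bigr)^{-d/2}\longrightarrow e^{a^2/2}.
\]
This gives the limit laws stated in \S\ref{sec:prelim}, and shows that every moment of $(z,Y)$ is bounded in $d$ under $Q_0$ and under each component. It also gives, locally uniformly,
\[
r_d(z,y)\to r(z,y):=\sum_iw_i\exp\bigl(\langle m_i,z\rangle-|m_i|^2/2+a_iy-a_i^2/2\bigr).
\]
Since $|\log r_d|\le C(1+|z|^2+|y|)$, we have $\kl(P_d,Q_0)\to E_{-1}<\infty$.

\subsection{The plateaus}

Call a univariate polynomial $g$ \emph{admissible} if $\int e^g\varphi<\infty$. Equivalently, $g(y)\le C+\beta y^2$ for some $C$ and some $\beta<\frac12$. Put
\[
\Gamma(z,g):=\int r(z,y)\,\rho\bigl(\log r(z,y)-g(y)\bigr)\varphi(y)\dd y,
\qquad \mathcal E_n(z):=\inf_{\deg g\le n}\Gamma(z,g).
\]
The integrand equals $(r\log r-rg+e^g-r)\varphi$. So $\Gamma$ is convex in $g$, and is finite exactly when $g$ is admissible. In that case it is continuous and $\varphi$-integrable in $z$.

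\begin{lemma}\label{lem:local}
We have $E_n=\int\mathcal E_n\varphi$. Moreover, for each $\eta>0$ there are finitely many admissible $g_i$ of degree at most $n$, and nonnegative $f_i\in C_c^\infty(\R^k)$ with $\sum_if_i\le1$, such that $g(z,y)=\sum_if_i(z)g_i(y)$ satisfies
\[
\int\Gamma(z,g(z,\cdot))\varphi(z)\dd z<E_n+\eta .
\]
\end{lemma}
\begin{proof}
The equality case of \eqref{eq:rho} gives $E_n\ge\int\mathcal E_n\varphi$.

An infimum of continuous functions on $\R^k$ is the infimum of countably many of them. So $\mathcal E_n=\inf_{i\ge0}\Gamma(\cdot,g_i)$ for some admissible $g_0=0,g_1,g_2,\dots$. By dominated convergence, $\int\min_{i\le J}\Gamma(\cdot,g_i)\varphi<\int\mathcal E_n\varphi+\eta$ for some $J$. Partition $\R^k$ into sets $B_0,\dots,B_J$ according to the minimising index. Truncate and mollify the indicators of $B_1,\dots,B_J$ to obtain $f_1,\dots,f_J$, and set $f_0=1-\sum_{i\ge1}f_i$.

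By convexity $\Gamma(z,g(z,\cdot))\le\sum_{i\ge0}f_i(z)\Gamma(z,g_i)$. As $f_i\to\one_{B_i}$ almost everywhere, the integral of the right side falls below $\int\mathcal E_n\varphi+\eta$. Together with \eqref{eq:rho}, this proves both claims.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plateau}]
Fix $z$ and let $g^M=\min\{\log r(z,\cdot),M\}$. With $\Gamma$ defined by the same formula, $\Gamma(z,g^M)\to0$ as $M\to\infty$. The measure $r(z,\cdot)\varphi$ has exponential moments, so polynomials are dense in its $L^2$ space. Choose polynomials $p_j\to\sqrt{M-g^M}$ in that space and almost everywhere. The polynomials $M-p_j^2$ are at most $M$ and tend to $g^M$ in $L^1(r\varphi)$. Hence $\Gamma(z,M-p_j^2)\to\Gamma(z,g^M)$. Thus $\mathcal E_n(z)\downarrow0$, and $E_n\downarrow0$ by dominated convergence.

No admissible polynomial has odd degree at least $3$, so $E_{2j+1}=E_{2j}$ for $j\ge1$.

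On polynomials of degree at most $n$, the function $\Gamma(z,\cdot)$ is lower semicontinuous by Fatou's lemma. Its sublevel sets are bounded because $|s|\le\rho(s)+1$. So the infimum is attained, and it is zero exactly when $\log r(z,\cdot)$ is a polynomial of degree at most $n$. That function has asymptotic slopes $\min_ia_i$ and $\max_ia_i$. It is a polynomial exactly when these agree, and it is then affine with slope $a_1$.
\end{proof}

\subsection{Upper bounds}

The first lemma adapts an argument of \citet{dt} and \citet{mrs}. Let $A_t:=\sum_{j\le t}\alpha_j$ and $K_0:=\kl(P,Q_0)$.

\begin{lemma}\label{lem:greedy}
Round $t$ of \eqref{eq:alg} lowers the KL divergence by at least $\alpha_t^2\ge\mu_t^2$, and hence $A_T\le\sqrt{K_0T}$. If $h$ has variation at most $A>0$ and $\Delta_t:=\kl(P,Q_t)-\kl(P,Q[h])$, then
\begin{equation}\label{eq:greedy}
\Delta_{t-1}\le2\mu_t(A+A_{t-1})\qquad\text{and}\qquad\Delta_T\le(A^2K_0^4/T)^{1/5}.
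\end{equation}
\end{lemma}
\begin{proof}
Since $\mu_t\le\frac12$, we have $\mu_t\le\alpha_t\le1.1\mu_t$. The range of $c_t$ has length one, so by Hoeffding's lemma the change in the divergence is
\[
-\alpha_t\E_Pc_t+\log\E_{Q_{t-1}}e^{\alpha_tc_t}\le-2\alpha_t\mu_t+\alpha_t^2/8\le-\alpha_t^2 .
\]
Thus $\sum_t\alpha_t^2\le K_0$, and Cauchy--Schwarz bounds $A_T$.

The function $f=h-\sum_{j<t}\alpha_jc_j$ has variation at most $A+A_{t-1}$. By Jensen's inequality,
\[
\Delta_{t-1}=\E_Pf-\log\E_{Q_{t-1}}e^f\le\E_Pf-\E_{Q_{t-1}}f .
\]
Complements of halfspaces are halfspaces, so $|P(H)-Q_{t-1}(H)|\le2\mu_t$ for every $H$. This gives the first inequality in \eqref{eq:greedy}.

Suppose $\Delta_T>0$. For $t\le T$ we have
\[
\Delta_t\le\Delta_{t-1}-\alpha_t\mu_t\le\Delta_{t-1}\exp\Bigl(-\frac{\alpha_t}{2(A+A_{t-1})}\Bigr)\le\Delta_{t-1}\Bigl(\frac{A+A_{t-1}}{A+A_t}\Bigr)^{1/2}.
\]
Therefore $A+A_T\le A(K_0/\Delta_T)^2$. On the other hand,
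\[
(A+A_t)^2-(A+A_{t-1})^2\ge2\mu_t(A+A_{t-1})\ge\Delta_T .
\]
Summing gives $T\Delta_T\le(A+A_T)^2\le A^2(K_0/\Delta_T)^4$.
\end{proof}

The next fact is standard \citep[cf.][]{kkk}.

\begin{lemma}\label{lem:radon}
Every real Schwartz function $F$ on $\R^{k+1}$ has finite variation.
\end{lemma}
\begin{proof}
Fourier inversion in polar coordinates gives $F(\zeta)=\int_{S^k}F_\theta(\langle\theta,\zeta\rangle)\dd\theta$, where
\[
F_\theta(t)=C\int_\R|\lambda|^k\hat F(\lambda\theta)e^{i\lambda t}\dd\lambda
\]
is real and vanishes at infinity. The function $\lambda|\lambda|^k\hat F(\lambda\theta)$ and its derivative are bounded in $L^2$, uniformly in $\theta$. By Plancherel's theorem so is $(1+|t|)F'_\theta(t)$. Hence $F'_\theta$ is uniformly bounded in $L^1$. Finally, $F_\theta(t)=\int F'_\theta(b)\one\{t\ge b\}\dd b$.
\end{proof}

We now build radial functions by averaging ridge functions over directions, as in \citet{ses}. The additional point is to control the normalising constant.

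\begin{lemma}\label{lem:comp}
For every $n\ge0$ and $\eta>0$ there are functions $h_d$ of variation $O(d^{n/2})$ with $\limsup_d\kl(P_d,Q[h_d])<E_n+\eta$.
\end{lemma}
\begin{proof}
Let $u=|x'|^2/d$ and $v=(u-1)/(u+1)\in[-1,1)$, so that $\sqrt{2d}\,v=2Y/(1+u)$. For $\theta\sim N(0,I_d/d)$ and $\psi_j(t)=t^{2j}e^{-t^2/2}$, a Gaussian integral gives
\[
\E_\theta\,\psi_j(\langle\theta,x'\rangle)=(2j-1)!!\,u^j(1+u)^{-j-1/2}.
\]
This is a fixed positive multiple of $\sqrt{1-v}\,(1+v)^j$. For $f\in C_c^\infty(\R^k)$, apply Lemma~\ref{lem:radon} to $f(z)\psi_j(t)$, substitute $t=\langle\theta,x'\rangle$, and average over $\theta$. It follows that, for each polynomial $p$, the variation of $f(z)\sqrt{1-v}\,p(v)$ is bounded independently of $d$.

Take $g$ from Lemma~\ref{lem:local}. For a fixed integer $M$, to be chosen, let
\[
h_d:=\sqrt{1-v}\,(1-v^2)^M\,g\bigl(z,\sqrt{2d}\,v\bigr).
\]
This has variation $O(d^{n/2})$. As a function of $(z,Y)$ it tends to $g$ locally uniformly, and $|h_d|\le C(1+|Y|)^n$. Hence $\E_{P_d}h_d\to\E_{P_\infty}g$.

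There are $C$ and $0<\beta<\frac12$ with $g(z,y)\le C+\beta y^2$ everywhere. Fix $\beta'\in(2\beta,1)$ and let $I(u)=\frac12(u-1-\log u)$. Since $I(u)\sim v^2$ as $u\to1$, we have $2\beta v^2\sqrt{1-v}\le\beta'I(u)$ on some interval $|v|\le v_0$. Outside this interval $I$ is bounded away from zero. So $M$ can be chosen such that, everywhere,
\[
2\beta v^2\sqrt{1-v}\,(1-v^2)^M\le\beta'I(u),\qquad\text{and thus}\qquad h_d\le C+\beta'\,d\,I(u).
\]
The Chernoff bounds for $\chi^2_d$ give $Q_0(d\,I(u)\ge t)\le2e^{-t}$. As $\beta'<1$, the variables $e^{h_d}$ are uniformly integrable, and $\E_{Q_0}e^{h_d}\to\E_{Q_\infty}e^g$. The right side of \eqref{eq:rho} therefore tends to $\int\Gamma(z,g(z,\cdot))\varphi(z)\dd z<E_n+\eta$.
\end{proof}

\subsection{Lower bounds}

In this subsection functions are defined on $\R^d$, and norms are taken under $G_d:=N(0,\sigma_1^2I_d)$. Let $h^{(j)}$ be the Hermite component of $h$ of degree $j$. Let $\Av h$ be the average of $h$ over the orthogonal group. For independent uniform unit vectors $\theta,\theta'$, put
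\[
\lambda_m:=\E\langle\theta,\theta'\rangle^{2m}=\prod_{i=0}^{m-1}\frac{2i+1}{d+2i}\le\Bigl(\frac{2m}d\Bigr)^m .
\]
This sequence is nonincreasing. The following rank bound is in the spirit of the dimension count of \citet{dan}.

\begin{lemma}\label{lem:rank}
Let $h$ be a constant plus a sum of $T$ ridge functions in $L^2(G_d)$, and let $n\ge1$. Then $\Av h=g(Y)+R$, where $g$ is a polynomial of degree less than $n$ and
\[
\|R\|_2^2\le T\sum_{m\ge n}\lambda_m\|h^{(2m)}\|_2^2 .
\]
\end{lemma}
\begin{proof}
Averaging commutes with the Hermite projections and annihilates the odd components. Also $\Av h^{(2m)}$ is a polynomial of degree at most $m$ in $|x'|^2$, and so in $Y$. It therefore suffices to show $\|\Av h^{(2m)}\|_2^2\le T\lambda_m\|h^{(2m)}\|_2^2$ for $m\ge1$.

For a unit vector $\theta$, let $e_\theta$ be the orthonormal Hermite polynomial of degree $2m$ evaluated at $\langle\theta,x'\rangle/\sigma_1$. Then $\E[e_\theta e_{\theta'}]=\langle\theta,\theta'\rangle^{2m}$. Expanding each ridge function gives $h^{(2m)}=\sum_{t\le T}\beta_te_{\theta_t}$. The function $\Av e_\theta$ does not depend on $\theta$ and has squared norm $\lambda_m$. Hence
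\[
\|\Av h^{(2m)}\|_2^2=\lambda_m\Bigl(\sum_t\beta_t\Bigr)^2 .
\]
The symmetric matrix $S=\sum_t\beta_t\,\theta_t^{\otimes m}(\theta_t^{\otimes m})^\top$ has rank at most $T$, trace $\sum_t\beta_t$, and Frobenius norm $\|h^{(2m)}\|_2$. The claim follows from $(\operatorname{tr}S)^2\le\operatorname{rank}(S)\|S\|_F^2$.
\end{proof}

For fixed $z$ define
\[
\Gamma_d(z,h):=\E_{x'\sim N(0,I_d)}\bigl[r_d(z,Y)\,\rho\bigl(\log r_d(z,Y)-h(x')\bigr)\bigr].
\]
By \eqref{eq:rho}, every normalised $h$ on $\R^k\times\R^d$ satisfies
\begin{equation}\label{eq:slice}
\kl(P_d,Q[h])=\int\Gamma_d(z,h(z,\cdot))\varphi(z)\dd z .
\end{equation}

\begin{lemma}\label{lem:fatou}
Fix $z$, and suppose that $\Gamma_d(z,h_d)$ is bounded along a sequence $d\to\infty$. Along that sequence:
\begin{enumerate}
\item[(a)] $\|h_d\|_1=O(1)$;
\item[(b)] if $\Av h_d=g_d(Y)+R_d$ with $\deg g_d<n$ and $\|R_d\|_2\to0$, then $\liminf\Gamma_d(z,h_d)\ge\mathcal E_{n-1}(z)$.
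\end{enumerate}
\end{lemma}
\begin{proof}
Write $\Gamma_d(z,h)=\E_{G_d}[\tilde r_d\,\rho(\log r_d-h)]$, where $\tilde r_d=r_d\,e^{-a_1Y}M_d(a_1)$. The first component of the mixture alone shows that $\tilde r_d\ge c(z)>0$ for large $d$. Since $|s|\le\rho(s)+1$ and $\E_{G_d}|\log r_d|=O(1)$, part (a) follows.

For (b), pass to a subsequence attaining the lower limit. Under $G_d$, the variable $Y$ converges in law to $Y_\infty\sim N(a_1,1)$. By (a), $\E|g_d(Y)|$ is bounded. The coefficients of $g_d$ are then bounded too. Otherwise, dividing by the largest coefficient and applying Fatou's lemma would give a nonzero polynomial $g$ with $\E|g(Y_\infty)|=0$.

So we may assume $g_d\to g$. Then $(Y,\Av h_d)$ converges in law to $(Y_\infty,g(Y_\infty))$. The function $r_d$ is rotation invariant, so Jensen's inequality gives $\Gamma_d(z,h_d)\ge\Gamma_d(z,\Av h_d)$. The integrand on the right is nonnegative and converges in law. By Fatou's lemma the lower limit is at least $\Gamma(z,g)\ge\mathcal E_{n-1}(z)$.
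\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\eta=(\varepsilon-E_n)/2$. Take $h_d$ from Lemma~\ref{lem:comp}, with variation at most $A=Cd^{n/2}$. For large $d$, whenever $\kl(P_d,Q_t)>\varepsilon$ we have $\Delta_t>\eta$. Since $K_0=O(1)$, the second inequality in \eqref{eq:greedy} gives $T:=T_d(\varepsilon)=O(d^n)$. Hence $A_T=O(d^{n/2})$. The first inequality in \eqref{eq:greedy} now gives $\mu_t\ge cd^{-n/2}$ for all $t\le T$.

If $n=0$, then $T\ge1$ for large $d$, because $K_0\to E_{-1}>\varepsilon$. Let $n\ge1$, and suppose that $T=o(d^n)$ along a subsequence. The normalised function $h=\log(\mathrm dQ_T/\mathrm dQ_0)$ is a constant plus $\sum_{t\le T}\alpha_t\one_{H_t}$. Fix $z$ and apply Lemma~\ref{lem:rank} separately to each $\one_{H_t}(z,\cdot)$. By the triangle inequality, $\Av h(z,\cdot)=g_d(Y)+R_d$ with $\deg g_d<n$ and
\[
\|R_d\|_2\le A_T\sqrt{\lambda_n}\le\sqrt{K_0T\lambda_n}\longrightarrow0 .
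\]
By Lemma~\ref{lem:fatou}, $\liminf\Gamma_d(z,h(z,\cdot))\ge\mathcal E_{n-1}(z)$ for every $z$. Then \eqref{eq:slice}, Fatou's lemma and Lemma~\ref{lem:local} give $\varepsilon\ge E_{n-1}$, a contradiction. So $T=\Omega(d^n)$.

Finally, $\sum_t\mu_t^2\le K_0$ gives $\min_{t\le T}\mu_t\le\sqrt{K_0/T}=O(d^{-n/2})$. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}

The divergence controls only an $L^1$ norm, whereas Lemma~\ref{lem:rank} needs $L^2$ norms. We pass between them by Nelson's hypercontractive inequality \citep[Chapter~5]{jan}, which gives $\|f\|_q\le(q-1)^{j/2}\|f\|_2$ for $q\ge2$ and $f$ in the $j$th Hermite space.

Choose $B_d\ge1$ with $\E_{P_d}h_d^2\le B_d^2$ and $\log B_d\le d^{o(1)}$. By Markov's inequality, the set of $z$ with $\|h_d(z,\cdot)\|_2>dB_d$ has $N(m_1,\sigma_1^2I_k)$-measure at most $1/(w_1d^2)$. On any ball the densities of these measures are bounded below uniformly in $d$. By the Borel--Cantelli lemma, almost every $z$ therefore satisfies $\|h_d(z,\cdot)\|_2\le dB_d$ for all large $d$. For almost every $z$, all the ridge functions involved also restrict to elements of $L^2(G_d)$.

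Fix such a $z$, and put $f_d=h_d(z,\cdot)-\log\E_{Q_0}e^{h_d}$. By \eqref{eq:slice} and Fatou's lemma it suffices to prove $\liminf\Gamma_d(z,f_d)\ge\mathcal E_{n-1}(z)$. We may restrict to a subsequence on which $\Gamma_d(z,f_d)$ is bounded. Then $\|f_d\|_1\le C$ by Lemma~\ref{lem:fatou}(a). The standard deviation of $f_d$ is at most $dB_d$, so $\|f_d\|_2\le C+dB_d$.

Let $q=2+\log(C+dB_d)=d^{o(1)}$, and let $q'$ be its conjugate exponent. By interpolation,
\[
\|f_d\|_{q'}\le\|f_d\|_1^{1-2/q}\|f_d\|_2^{2/q}\le C .
\]
H\"older's inequality and hypercontractivity give
\[
\|f_d^{(j)}\|_2^2=\E\bigl[f_df_d^{(j)}\bigr]\le Cq^{j/2}\|f_d^{(j)}\|_2 ,
\]
so $\|f_d^{(2m)}\|_2^2\le Cq^{2m}$. Use this bound for $m\le M:=n+\lceil q\rceil$, and use $\|f_d\|_2^2\le e^{2M}$ for the remaining terms. Lemma~\ref{lem:rank} yields
\[
\|R_d\|_2^2\le d^\kappa\Bigl[C\sum_{m=n}^M\Bigl(\frac{2Mq^2}d\Bigr)^m+\Bigl(\frac{2Me^2}d\Bigr)^M\Bigr]\le d^{\kappa-n+o(1)}\longrightarrow0 .
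\]
Lemma~\ref{lem:fatou}(b) completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:shells}}

When all $m_i=0$, the function $\mathcal E_n$ is constant. From now on let $p(y)=\sum_iw_i\varphi(y-a_i)$. For $n\ge2$, the plateau $E_n$ is the least divergence from $p$ to a density whose logarithm is a polynomial of degree at most $n$. In this subsection constants do not depend on $a\ge1$.

Let $V(y)=a^2\prod_i(y/a-b_i)^2$. Then $V(y)\ge c\min_i(y-ab_i)^2$, so $\int e^{-V}\le C$. Substituting $y=ab_i+t$ in the $i$th component shows $\int Vp\le C$. As $p\le1$,
\[
E_{2k}\le\int p\log p+\int Vp+\log\int e^{-V}\le C .
\]

Conversely, let $e^\ell$ be a probability density with $\ell$ a polynomial, at divergence at most $K$ from $p$. By \eqref{eq:rho}, $\int p\,|\log p-\ell|\le K+1$. On $[ab_i,ab_i+1]$ we have $c\le p\le1$. So this interval contains a point $y_i$ with $\ell(y_i)\ge-D$, where $D$ depends on $K$ but not on $a$.

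Since $\int e^\ell=1$, every interval longer than $e^{D+1}$ contains a point where $\ell<-D-1$. For large $a$ there are such points between consecutive $y_i$ and on both outer sides. Hence $\ell+D+\frac12$ changes sign at least $2k$ times, and $\deg\ell\ge2k$. Thus $E_{2k-1}\ge K$ for large $a$. The last assertion follows from Theorem~\ref{thm:main}. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

Here $p(y)=e^{-a^2/2}\cosh(ay)\varphi(y)$. With $L(y):=\log\cosh(ay)$,
\[
E_n(a)=\inf_{\deg g\le n}\int\rho(L-g)\,p .
\]
We use the L\'evy--Khintchine formula of the hyperbolic secant law \citep[see][]{py}:
\begin{equation}\label{eq:lk}
L(y)=\int_0^\infty(1-\cos\xi y)\,\nu(\xi)\dd\xi,\qquad\nu(\xi):=\frac1{\xi\sinh(\tau\xi)},\qquad\tau:=\frac\pi{2a}.
\end{equation}
For $a\ge1$ we have $2e^{-\tau\xi}/\xi\le\nu(\xi)\le a/\xi^2$, and also $\nu(\xi)\le3ae^{-\tau\xi}$ when $\xi\ge1$.

Let $\Lambda$ be the right side of \eqref{eq:two}. For $1\le a\le n^{1/5}$ we have $cn^{1/3}\le\Lambda\le Cn^{1/2}$, so polynomial factors in $n$ are negligible. In Steps 2--4, $n$ is large. Constants do not depend on $n$, $a$ or $y$, and $Z$ denotes a standard normal variable.

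\paragraph{Step 1: the lower bound.} Let $m$ be the least even integer greater than $n$. Let $\omega$ be the probability density on $(0,\infty)$ proportional to $\xi^me^{-\xi^2/4}$. With $\mathsf H_m$ the physicists' Hermite polynomial, Rodrigues' formula gives
\[
\Psi(y):=\int_0^\infty\cos(\xi y)\,\omega(\xi)\dd\xi=\frac{\mathsf H_m(y)e^{-y^2}}{\mathsf H_m(0)} .
\]
So $\int\Psi g=0$ whenever $\deg g\le n$. \citet{ind} proves $|\mathsf H_m(y)|\le\sqrt{2^mm!}\,e^{y^2/2}$. Since $|\mathsf H_m(0)|=m!/(m/2)!$ and $2^m\le(m+1)\binom m{m/2}$, we obtain
\[
|\Psi|\le D\varphi\le De^{a^2/2}p,\qquad D:=\sqrt{2\pi(m+1)}.
\]

By \eqref{eq:lk} and Fourier inversion, $-\int\Psi L=\pi\int\nu\omega$. Under $\omega$, the mean of $\xi^2$ is $\xi_m^2:=2(m+1)$. The function $t\mapsto e^{-\tau\sqrt t}/\sqrt t$ is convex, so Jensen's inequality gives
\[
-\int\Psi L\ge b:=2\pi e^{-\tau\xi_m}/\xi_m .
\]

For $\lambda<1$, the convex conjugate of $\rho$ is $\lambda+(1-\lambda)\log(1-\lambda)\le\lambda^2$. Hence $\rho(s)\ge\lambda s-\lambda^2$. Apply this pointwise with $\lambda=-\eta\Psi/p$, where $\eta=be^{-a^2/2}/(2D^2)$. This is allowed because $|\lambda|\le b/(2D)<1$. Since $\int\Psi^2/p\le D^2e^{a^2/2}$,
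\[
\int\rho(L-g)\,p\ge\eta b-\eta^2D^2e^{a^2/2}=\frac{b^2e^{-a^2/2}}{4D^2}.
\]
As $m\le n+2$, we conclude that
\begin{equation}\label{eq:lower}
E_n(a)\ge\frac{\pi}{4(n+3)^2}\exp\Bigl(-\frac{a^2}2-\frac{\pi\sqrt{2n+6}}a\Bigr).
\end{equation}

\paragraph{Step 2: removing high frequencies.} Let $1\le a\le n^{1/5}$. Fix $\delta\in(0,\frac1{10})$, on which constants may now depend. Set
\[
\Omega=(1-3\delta)\sqrt{2n},\qquad\Omega'=(1-2\delta)\sqrt{2n}.
\]
With $\Phi$ the normal distribution function, let $\chi(\xi)=\Phi((\xi-\Omega)/a)$ for $\xi\ge1$, and $\chi(\xi)=0$ for $\xi<1$. Then $L=L_0+s_1+\int\chi\nu$, where
\begin{align*}
L_0(y)&=\int_0^{\Omega'}(1-\cos\xi y)(1-\chi)\nu\dd\xi,\\
s_1(y)&=\int_{\Omega'}^\infty(1-\cos\xi y)(1-\chi)\nu\dd\xi-\operatorname{Re}\int_1^\infty e^{i\xi|y|}\chi\nu\dd\xi .
\end{align*}
The first integral in $s_1$ is at most $2ae^{-\delta^2n/a^2}\le e^{-cn^{3/5}}$.

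The second integrand extends analytically to $\operatorname{Re}\xi>0$. Move the contour to the path from $1$ to $1+ia$ to $\infty+ia$. On this path $|\nu(\xi)|\le\nu(\operatorname{Re}\xi)$. Also $|\Phi(t+i\beta)|\le e^{\beta^2/2}\Phi(t)$ for real $t,\beta$, since $\Phi(t+i\beta)=\int_{-\infty}^t\varphi(t'+i\beta)\dd t'$. The vertical segment therefore contributes at most $2a^2\Phi((1-\Omega)/a)\le e^{-cn^{3/5}}$. The horizontal part contributes at most
\[
6ae^{-a|y|}\int_\R\Phi\Bigl(\frac{t-\Omega}a\Bigr)e^{-\tau t}\dd t=\frac{6a}\tau\,e^{-a|y|-\tau\Omega+\pi^2/8}.
\]
Thus $|s_1(y)|\le Ca^2e^{-\tau\Omega-a|y|}+e^{-cn^{3/5}}$, and in particular $|s_1|\le1$. Since $p(y)e^{-2a|y|}\le e^{-a^2/2}\varphi(y)$,
\begin{equation}\label{eq:high}
\int s_1^2\,p\le Ca^4e^{-(1-3\delta)\Lambda}+e^{-cn^{3/5}} .
\end{equation}

\paragraph{Step 3: a polynomial that does not overshoot.} We write $1-\cos\xi y=2-2\cos^2(\xi y/2)$ and approximate inside the square, so that the approximant stays bounded above.

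Let $\sigma=1+\delta$, let $\varphi_\sigma$ be the density of $N(0,\sigma^2)$, and let $N=\lfloor n/2\rfloor$. Let $S_\xi$ be the projection of $\cos(\xi y/2)$ onto polynomials of degree at most $N$ in $L^2(\varphi_\sigma)$. With $\vartheta=\sigma\xi/2$ and $\mathrm{He}_j(t)=\E(t+iZ)^j$, the Hermite generating function gives
\begin{equation}\label{eq:S}
S_\xi(y)=e^{-\vartheta^2/2}\sum_{j\le N,\ j\text{ even}}\frac{(i\vartheta)^j}{j!}\,\mathrm{He}_j(y/\sigma).
\end{equation}
The squared error of this projection is at most
\[
\Pr\bigl(\mathrm{Poisson}(\vartheta^2)>N\bigr)\le\vartheta^4\Pr\bigl(\mathrm{Poisson}(\vartheta^2)>N-2\bigr).
\]
For $\xi\le\Omega'$ we have $\vartheta^2\le(1-\delta)N$, so this is at most $\xi^4e^{-cn}$. By Cauchy--Schwarz, $S_\xi^2-\cos^2(\xi y/2)$ has norm at most $2\xi^2e^{-cn}$ in $L^1(\varphi_\sigma)$. Define
\[
g_0:=\int_0^{\Omega'}(2-2S_\xi^2)(1-\chi)\nu\dd\xi,\qquad s_2:=L_0-g_0 .
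\]
The integral converges because the coefficients of $S_\xi-1$ are $O(\xi^2)$ near zero. So $g_0$ is a polynomial of degree at most $n$. Using $\nu\le a/\xi^2$ we get $\int|s_2|\varphi_\sigma\le e^{-cn}$.

If $\xi(1+|y|)\le1$, then \eqref{eq:S} gives
\[
|S_\xi(y)-1|\le\vartheta^2/2+\E\cosh\bigl(\vartheta(|y|+|Z|)\bigr)-1\le C\xi^2(1+|y|)^2 .
\]
Since $2-2S^2\le\min\{2,4|S-1|\}$, it follows for all $\xi$ and $y$ that $2-2S_\xi^2\le\min\{2,C\xi^2(1+|y|)^2\}$. Integrating against $a/\xi^2$ gives $g_0\le Ca(1+|y|)$. As $L_0\ge0$, we have $s_2\ge-Ca(1+|y|)$.

Now $\rho(s)\le s^2$ for $|s|\le1$, and $|\rho'(s)|\le\max\{1,e^{-s}\}$. Therefore
\[
\rho(s_1+s_2)\le s_1^2+e^{Ca(1+|y|)}|s_2| .
\]
Because $\sigma>1$, completing the square gives $p(y)e^{Ca(1+|y|)}\le e^{C'a^2}\varphi_\sigma(y)$. Since $a^2\le n^{2/5}$, the last term integrates against $p$ to at most $e^{-cn}$. Taking $g=g_0+\int\chi\nu$ and using \eqref{eq:high},
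\[
E_n(a)\le Ca^4e^{-(1-3\delta)\Lambda}+e^{-cn^{3/5}}.
\]
As $\delta$ is arbitrary, this and \eqref{eq:lower} prove \eqref{eq:two}.

\paragraph{Step 4: distant shells.} The minimum of $\Lambda$ over $a$ is $\frac32(2\pi^2n)^{1/3}$. It is attained at $a=(2\pi^2n)^{1/6}$, which lies in the range covered by \eqref{eq:two}. It remains to show that $E_n(a)\le e^{-cn^{2/5}}$ for all $a\ge n^{1/5}$.

Let $W=|y|-a$ and $t=y^2/a^2-1=2W/a+W^2/a^2$, so that $W=a(\sqrt{1+t}-1)$. Let $J$ be the largest odd integer with $q:=2J+2\le n^{2/5}/25$. Let $U$ be $a$ times the Taylor polynomial of $\sqrt{1+t}-1$ of degree $J$. Then, for all $t\ge-1$,
\[
|U-W|\le a|t|^{J+1}\qquad\text{and}\qquad|U|\ge|W|/2 .
\]
For $t\ge0$, both follow from Lagrange's remainder, which also shows $U\ge W$ because $J$ is odd. For $t<0$, all terms of the Taylor series are negative and the absolute values of its coefficients sum to one. This gives the first bound, and also $|U|\ge a|t|/2\ge|W|/2$.

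Since $L=(y^2+a^2-W^2)/2-\log2+\log(1+e^{-2a|y|})$, there is a polynomial $g$ of degree at most $4J\le n$ with
\[
s:=L-g=\tfrac12(U^2-W^2)+\log(1+e^{-2a|y|})\ge-\tfrac38W^2 .
\]
Under $p$ we may write $y=\pm a+Z$, so that $|W|\le|Z|$. Taking norms under $p$,
\[
\|t\|_q\le2\sqrt q/a+2q/a^2\le2.4\sqrt q/a\le\tfrac12,\qquad
\|U-W\|_2\le a\|t\|_q^{J+1}\le3\sqrt q\,2^{-J}.
\]
Also $\int e^{-2a|y|}p\le e^{-a^2/2}$. Hence $\int|s|\,p\le e^{-B}$ with $B=cn^{2/5}$.

Where $W^2\le B$ we have $\rho(s)\le e^{3B/8}|s|$. Elsewhere $\rho(s)\le|s|+e^{3W^2/8}$. Therefore
\[
E_n(a)\le e^{-5B/8}+e^{-B}+\E\bigl[e^{3Z^2/8}\one\{Z^2>B\}\bigr]\le Ce^{-B/8},
\]
as required. \qed

\end{document}
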